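\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\rs}{\rho_\star}
\newcommand{\Dr}{\mathcal{D}_r}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Online Quantum State Tomography\\ without a Warm Start or a Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reconstruction of a $d$-dimensional quantum state of rank at most $r$ from a stream of uniformly random Pauli observables. Cai, Jiao, Li, Lu, Yang and You proved that stochastic gradient descent reaches Frobenius error $\epsilon$ after $O(\kappa^2rd\log d\log(1/\epsilon))$ observables, where $\kappa$ is the condition number. Their theorem needs a warm start, which for mixed states is computed offline from $\widetilde O(\kappa^2r^2d)$ observables. We give an online algorithm that needs $O(rd\log(d/\epsilon))$ observables in total, with the same number of shots per observable and failure probability $d^{-10}$. It starts from an arbitrary state, assumes nothing about the nonzero eigenvalues, accepts any batch size, stores $O(rd)$ numbers and spends $O(rd)$ operations per observable. For inverse-polynomial accuracy the number of observables is optimal up to a constant, even among offline algorithms. The guarantee extends to any number of shots, including one, and $O(rd^2\epsilon^{-2}\log d)$ copies suffice.
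\end{abstract}

\section{Introduction}
\subsection{Background}
The goal of quantum state tomography (QST) is a classical description of an unknown $n$-qubit state $\rs\in\mathbb C^{d\times d}$, $d=2^n$. In the compressed sensing approach~\cite{GLFBE,FGLE}, the state has rank at most $r$, and the experiment estimates $\Tr(A\rs)$ for random Pauli observables $A$ by repeating a two-outcome measurement. With exact expectation values, a convex program recovers $\rs$ from $O(rd\log^2d)$ observables~\cite{Gross}, and $O(rd\log^6d)$ observables give the restricted isometry property~\cite{Liu}. Non-convex solvers~\cite{Kyr,Hsu,CHY} use only $O(rd)$ variables. Their guarantees, including the recent one in~\cite{CHY}, ask for $\widetilde O(\kappa^2r^2d)$ observables, where $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue. All these methods store the data and revisit them many times.

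An online method sees each outcome once. The matrix-exponentiated gradient method~\cite{YFT} is online but maintains a full $d\times d$ matrix. Cai, Jiao, Li, Lu, Yang and You~\cite{Source} obtained an online guarantee with $O(rd)$ memory by analyzing stochastic gradient descent (SGD) on a factorization $\rho=UU^\dagger$. Their work is the closest to ours. Its main theorem assumes that
\begin{itemize}
\item the rank is exactly $r$, and $\kappa\le\sqrt{dr}$;
\item the initial error is at most $\lmin/3$, where $\lmin$ is the smallest nonzero eigenvalue;
\item each round has $B\le\min\{40\kappa^{2/3},d\}$ observables, each measured $\Omega(d\log d/\min\{\epsilon,\lmin\}^2)$ times.
\end{itemize}
It gives error $\epsilon$ after $O(B^{-1}\kappa^2rd\log d\log(1/\epsilon))$ rounds. For pure states, \cite{Source} computes the initial point online from $O(d\log^3d)$ observables. For mixed states it uses an offline spectral method with $O(\kappa^2r^2d\log d)$ observables.

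A warm start is also needed in the subsequent analysis of online Riemannian gradient descent for matrix product operators~\cite{MPO}, and in analyses of online matrix completion~\cite{JKN,ZCZ}. Among these, \cite{ZCZ} removes $\kappa$ from the local rate by preconditioning. For offline Gaussian matrix sensing, see~\cite{SZ} for a sample bound linear in $r$ and~\cite{XSCM} for an iteration count polylogarithmic in $\kappa$ from a random start.

\subsection{Main Results}
We keep the measurement model of~\cite{Source}. In each round, $B$ Pauli observables are drawn independently and uniformly. Each observable $A$ is measured on $L$ copies of $\rs$, and the algorithm receives $A$ and the average outcome
\begin{equation}\label{eq:model}
y=\Tr(A\rs)+z .
\end{equation}
We call $(A,y)$ a \emph{sample}. Samples are not available after their round.

\begin{theorem}[Informal]\label{thm:informal}
Let $\rs$ be any state of rank at most $r$, let $0<\epsilon,\delta\le1/2$, and let $B,L\ge1$ be arbitrary. There is an online algorithm, which needs no initial guess and no information about the eigenvalues, with the following properties.
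\begin{itemize}
\item A round costs $O(Brd)$ operations. The memory consists of $O(rd)$ numbers and $O(\log\frac{d}{\epsilon\delta})$ further bits.
\item With probability at least $1-\delta$, it returns a state $\widehat\rho$ of rank at most $r$ with $\|\widehat\rho-\rs\|_\F\le\epsilon$ after $\lceil M/B\rceil$ rounds, where
\begin{equation}\label{eq:M}
M=O\Big(rd\log\frac{d}{\epsilon\delta}+\frac{rd^2}{L\epsilon^2}\log\frac d\delta\Big).
\end{equation}
\end{itemize}
For $\epsilon<1/\sqrt{2r}$ and $\delta<1/4$, every algorithm needs $\Omega(rd\log\frac{d}{r\delta})$ random observables, even offline and with exact data.
\end{theorem}

With the shot count of~\cite{Source} and $\delta=d^{-10}$, the bound \eqref{eq:M} is $O(rd\log(d/\epsilon))$. Thus the three assumptions above, the factor $\kappa^2$ and the quadratic dependence on $r$ are all removed. In addition, the product $\log d\cdot\log(1/\epsilon)$ becomes a sum, so the bound improves on~\cite{Source} even for pure states with a free warm start. For $\epsilon\ge d^{-O(1)}$ it is also smaller, by a factor $\log d$, than the offline bound for exact recovery in~\cite{Gross}. Table~\ref{tab} summarizes the comparison.

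\begin{table}[t]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.35}
\caption{Orders of the resources for Frobenius error $\epsilon$ and inverse-polynomial failure probability. The second and third rows assume $\epsilon\lesssim\lmin$. The SGD time excludes initialization. The last row takes $L\asymp d\log d/(\epsilon^2\log(d/\epsilon))$.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Method & Online & Observables & Copies & Time\\
\midrule
Convex, exact data~\cite{Gross} & no & $rd\log^2d$ & -- & --\\
Riemannian~\cite{Hsu,CHY} & no & $\widetilde O(\kappa^2r^2d)$ & $\widetilde O(rd^2/\epsilon^2)$ & $\widetilde O(\kappa^2r^3d^2)$\\
SGD~\cite{Source} & after init. & $\kappa^2rd\log d\,(r+\log\frac1\epsilon)$ & $\frac{\kappa^2rd^2}{\epsilon^2}\log^2d\log\frac1\epsilon$ & $\kappa^2r^2d^2\log d\log\frac1\epsilon$\\
This paper & yes & $rd\log\frac d\epsilon$ & $\frac{rd^2}{\epsilon^2}\log d$ & $r^2d^2\log\frac d\epsilon$\\
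\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of the algorithm and its analysis}
\paragraph{Road map of the analysis}
Let $\rho$ be the current estimate, $P$ the projector onto its range, and $P^\perp=I-P$. The error $\rs-\rho$ consists of the block $N=P^\perp\rs P^\perp$ and the blocks that touch $P$. An averaged stochastic gradient estimates the latter to constant relative accuracy from $O(rd)$ samples, in $O(rd)$ memory. The block $N$ consists of directions that have not yet been found. We search for them with a streaming power method and add them to $P$ before taking the gradient step. Fresh samples applied to a residual go back to the golfing scheme~\cite{Gross}. Stagewise subspace growth was used to avoid the condition number in~\cite{HW}, and the gradient step is of the Riemannian type used in~\cite{Hsu}.

A search from a random start costs a factor $\log d$. Paying it on $rd$ samples for every halving of the error would give $rd\log d\log(1/\epsilon)$. Three ingredients lead to the additive bound.

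\paragraph{Key ingredients}
The first is an amortization. At error $\varepsilon$, the search needs only about $d\log(d/\delta)(\Tr N)^2/\varepsilon^2$ samples. The ratio $(\Tr N)^2/\varepsilon^2$ can be of order $r$ at a single scale. By Hardy's inequality, its worst-case values over all scales still sum to $O(r)$, whatever the spectrum.

The second is a search that needs no eigenvalue gap and in which $\log d$ and $\log(1/\delta)$ add. We use the noisy block power method~\cite{HP} with a step size whose \emph{complex phase} is redrawn at each iteration. The volume growth is then bounded below by a polynomial in the step sizes. This polynomial is large at some point, and independent phases lose only a constant factor per iteration and column. To find the large value we compare with purely imaginary step sizes, an idea taken from the proof of the multivariate Golden--Thompson inequality~\cite{SBT}. We also use truncation, as in~\cite{Minsker}, and the Frequent Directions sketch~\cite{Liberty}. Other gap-free analyses of streaming PCA appear in~\cite{AL,GKTY}. A random step size, real and drawn once, is used in~\cite{RandOja} to bound the expected regret of Oja's method.

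The third is a rule for choosing the number of samples at each scale. The right number depends on the unknown spectrum, and a test with $O(rd)$ samples errs with constant probability. The algorithm keeps one counter per scale, arranged so that the work caused by wrong decisions is proportional to the samples spent on those decisions.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\F$, $\|\cdot\|_*$ for the Frobenius and trace norms. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line. We count exact arithmetic operations, and charge $O(k^3)$ for an eigendecomposition of order $k$.

Let $d=2^n\ge2$ and $1\le r\le d$. Let $\Dr$ be the set of density matrices of rank at most $r$, and fix $\rs\in\Dr$, with nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge\lmin$. For Hermitian $Y$, let $\Pi_r(Y)$ be a nearest point of $\Dr$ in Frobenius norm. It is obtained by projecting the $r$ largest eigenvalues onto the simplex and discarding the others~\cite{KBCK,CHY}. By the triangle inequality, $\|\Pi_r(Y)-\rs\|_\F\le2\|Y-\rs\|_\F$.

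A Pauli observable is a Hermitian unitary. For a uniformly random one and any matrix $X$,
\begin{equation}\label{eq:pauli}
\E[d\Tr(AX)A]=X,\qquad \E|\Tr(AX)|^2=\|X\|_\F^2/d .
\end{equation}
Given $A$, the value $y$ in \eqref{eq:model} is an average of $L$ independent signs. Hence $z$ is conditionally centered, and $\E[e^{sz}\mid A]\le e^{s^2/(2L)}$ for real $s$. Also
\[
\nu:=d\,\E z^2=(d-\Tr\rs^2)/L\in[d/(2L),\,d/L].
\]
We allow $L=\infty$, meaning $z=0$. For $\rho\in\Dr$ put $\Delta=\rs-\rho$, and call $g=y-\Tr(A\rho)$ the \emph{residual} of a sample. Define
\[
f(\rho)=\|\Delta\|_\F^2\le2,\qquad a(\rho)=\sqrt{f(\rho)+\nu}.
\]
Then $\E[dgA]=\Delta$ and $d\,\E g^2=a(\rho)^2$. The function $a$ is $1$-Lipschitz in Frobenius norm. For an orthogonal projector $P$ let $N_P=P^\perp\rs P^\perp\succeq0$. If $P\rho=\rho$, then $N_P=P^\perp\Delta P^\perp$.

We use the following concentration bounds, where $t>0$.
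\begin{enumerate}
\item[(T1)] \cite{Pinelis} If $Y_k$ are independent centered vectors in a Hilbert space with $\|Y_k\|\le R$ and $\sum\E\|Y_k\|^2\le V$, then $\Prob(\|\sum Y_k\|>\sqrt{2Vt}+Rt)\le2e^{-t}$.
\item[(T2)] \cite[Section 2.8]{BLM} If $Z\ge0$, $\E Z=1$ and $\E Z^p\le p!R^{p-1}$ for all integers $p\ge2$, then the mean of $m$ independent copies lies in $[1/2,3/2]$ except with probability $2e^{-m/(20R)}$.
\item[(T3)] \cite{HKZ} If a real random vector $z$ satisfies $\E e^{\langle x,z\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x$, and $\Sigma\succeq0$, then $\Prob\big(z^\top\Sigma z>\sigma^2(2\Tr\Sigma+3t\|\Sigma\|)\big)\le e^{-t}$.
\item[(T4)] \cite{Tropp} If $X_k\succeq0$ are independent matrices of order $s$ with $\|X_k\|\le R$, then $\|\sum X_k\|\le2\|\sum\E X_k\|+R(t+\log s)$ except with probability $e^{-t}$.
\item[(T5)] If $Z_1,\dots,Z_K\ge0$ are adapted and each has conditional $L^p$ norm at most $\beta p$ given the past, for all integers $p\ge1$, then $\Prob(\sum Z_i>11\beta K)\le e^{-K}$.
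\end{enumerate}
For (T5), the exponential series bounds the conditional mean of $\exp(Z_i/(2e\beta))$ by $2$. Markov's inequality then gives the bound $2^Ke^{-2K}$.

\section{A Globally Convergent Algorithm for Online QST}
Every sum over samples below uses fresh samples. All proofs not given here are in Section~\ref{sec:proofs}.

\subsection{Online subspace search}
Algorithm~\ref{alg:search} enlarges $P$ while keeping $\rho$ fixed. Here $\clip$ is the projection of $\mathbb R$ onto $[-1,1]$, $(\cdot)_+$ is the positive part of a Hermitian matrix, and $D$ is an absolute integer constant. The matrices $I+\zeta_iH_i$ are almost surely invertible, because $\zeta_i$ is almost surely not real.

\begin{algorithm}[ht]
\caption{$\textsc{Search}(\rho,P,\bar a,b,K)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Set $\tau=\bar a\sqrt{d/b}$ and $S_0=0$. Obtain $Q_0$ by Gram--Schmidt from a $d\times r$ standard complex Gaussian matrix.
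\FOR{$i=1,\dots,K$}
\STATE Let $\sigma_i$ be the $(Dr+1)$-th largest eigenvalue of $S_{i-1}+Q_{i-1}Q_{i-1}^\dagger$, or $0$ if $Dr\ge d$.
\STATE Set $S_i=(S_{i-1}+Q_{i-1}Q_{i-1}^\dagger-\sigma_iI)_+$.
\STATE With $b$ samples, compute $H_iQ_{i-1}$, where $H_i=\sum_{k=1}^b\clip\big(\frac{dg_k}{b\tau}\big)P^\perp A_kP^\perp$.
\STATE Draw $\zeta_i$ uniformly from the unit circle. Obtain $Q_i$ by Gram--Schmidt from $(I+\zeta_iH_i)Q_{i-1}$.
\ENDFOR
\STATE \textbf{Output:} the projector $P'$ onto $\range P+\range S_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:search}
There is an absolute constant $c_0\in(0,1)$ such that the following holds with $D=\lceil2/c_0\rceil$. Let $\rho\in\Dr$, $P\rho=\rho$, $K\ge\log d$, and let $\bar a\ge a(\rho)$ be positive. Then $\operatorname{rank}P'\le\operatorname{rank}P+Dr$, and with probability at least $1-5r^2e^{-K}$,
\[
\|N_{P'}\|_\F^2\le(1-c_0/2)\|N_P\|_\F^2+\tau\Tr N_P .
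\]
\end{theorem}

\subsection{One-step contraction}
Fix an integer $J$ with $(1-c_0/2)^J\le2^{-19}$. Algorithm~\ref{alg:improve} runs $J$ searches and then one projected mini-batch gradient step. It uses at most $(J+1)m$ samples.

\begin{algorithm}[ht]
\caption{$\textsc{Improve}(\rho,\bar a,m,K)$}\label{alg:improve}
\begin{algorithmic}[1]
\STATE Let $P$ be the projector onto $\range\rho$, and let $b=\lfloor m/K\rfloor$.
\STATE If $b\ge d$, repeat $J$ times: $P\leftarrow\textsc{Search}(\rho,P,\bar a,b,K)$.
\STATE With $m$ samples, compute $GP$, where $G=\frac dm\sum_{k=1}^mg_kA_k$.
\STATE \textbf{Output:} $\rho^+=\Pi_r(\rho+GP+PG-PGP)$.
\end{algorithmic}
\end{algorithm}

The spectrum enters the analysis through the nondecreasing function
\[
\Phi(x)=\max\Big\{\sum_j\lambda_js_j:\ 0\le s_j\le1,\ \sum_j\lambda_j^2s_j\le x\Big\},\qquad x\ge0 .
\]

\begin{lemma}\label{lem:hardy}
\emph{(i)} If $P\rho=\rho$, then $\Tr N_P\le\Phi(f(\rho))$.

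\noindent\emph{(ii)} $\Phi(x)\le\min\{\sqrt{rx},\,x/\lmin\}$.

\noindent\emph{(iii)} If $a_\ell=4^{-\ell}a_0$ with $a_0>0$, then $\sum_{\ell\in\mathbb Z}\Phi(a_\ell^2)^2/a_\ell^2\le5r$.
\end{lemma}

The next bound holds on all of $\Dr$.

\begin{theorem}\label{thm:step}
There is an absolute constant $C_1\ge1$ with the following property. Let $\rho\in\Dr$, $K\ge\log d$, $t\ge1$, $m\ge C_1rdt$, and let $\bar a\ge a(\rho)$ be positive. With probability at least $1-4e^{-t}-5Jr^2e^{-K}$,
\begin{equation}\label{eq:step}
f(\rho^+)\le2^{-16}f(\rho)+C_1\bar a\sqrt{\frac{dK}{m}}\;\Phi(f(\rho))+C_1\frac{d(rd+t)}{mL}.
\end{equation}
\end{theorem}

To monitor progress we use $\widehat a_m(\rho)=(\frac dm\sum_{k=1}^mg_k^2)^{1/2}$.

\begin{lemma}\label{lem:loss}
For $\rho\in\Dr$, we have $a(\rho)/2\le\widehat a_m(\rho)\le2a(\rho)$ except with probability $2e^{-cm/(rd)}$.
\end{lemma}

\subsection{Probabilistic convergence}
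Algorithm~\ref{alg:main} receives a budget of $M$ observables. Stage I moves through the error levels
\[
a_\ell=4^{-\ell}\sqrt{2+d/L}
\]
until it reaches the target level or the level of the shot noise. Stage II averages out the shot noise with batches of increasing size.

The parameters involve a large absolute integer $C_2$ and a small absolute constant $c_1$, both fixed in the proofs. For Stage I:
\begin{itemize}
\item $\bar m=C_2rd$, and $K$ is the largest power of two with $1000(J+3)K\bar m\le M/4$;
\item $\Lambda$ is the least integer $\ell\ge0$ such that $\ell=K$ or $a_\ell^2<2^{12}d/L$.
\end{itemize}
For Stage II:
\begin{itemize}
\item $K_0=\lceil\log(36Jd^2/\delta)\rceil$, and $m_\star$ is the largest power of two not exceeding $M/(6(J+1))$;
\item $\eta_k=8^krdK_0/m_\star$, and $k_\star$ is the largest integer $k$ with $\eta_k\le c_1$.
\end{itemize}
One pass through the while loop is an \emph{epoch}, and $w$ is its \emph{weight}.

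\begin{algorithm}[ht]
\caption{Online QST from an arbitrary start}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $r$, $L$, $M$, $\delta$.
\STATE Take any $\rho\in\Dr$. Set $\ell=0$, $W=0$, and $u_k=\max\{1,2^{k+1-\Lambda}K\}$ for $0\le k<\Lambda$.
\STATE \emph{Stage I}
\WHILE{$\ell<\Lambda$ and $W+u_\ell\le1000K$}
\STATE Set $w=u_\ell$, $m=w\bar m$, and $W\leftarrow W+w$.
\IF{$\widehat a_m(\rho)>2a_\ell$ and $\ell>0$}
\STATE \emph{Retreat:} $\ell\leftarrow\ell-1$.
\ELSE
\STATE $\rho^+\leftarrow\textsc{Improve}(\rho,4a_\ell,m,K)$.
\IF{$\widehat a_m(\rho^+)\le a_\ell/16$ and $\|\rho^+-\rho\|_\F\le5a_\ell$}
\STATE \emph{Advance:} $\rho\leftarrow\rho^+$ and $\ell\leftarrow\ell+1$.
\ELSE
\STATE \emph{Stay:} $u_k\leftarrow\max\{u_k,2^{1-|k-\ell|}w\}$ for all $k$.
\ENDIF
\ENDIF
\ENDWHILE
\STATE \emph{Stage II}
\FOR{$k=k_\star,k_\star-1,\dots,0$}
\STATE $\rho\leftarrow\textsc{Improve}(\rho,2a_\Lambda,4^{-k}m_\star,2^kK_0)$.
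\ENDFOR
\STATE \textbf{Output:} $\widehat\rho=\rho$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal version of the upper bound in Theorem~\ref{thm:informal}]\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for every $\rs\in\Dr$, $L\in\mathbb N\cup\{\infty\}$ and $\delta\in(0,1/2]$. If $M\ge Crd\log(d/\delta)$, then Algorithm~\ref{alg:main} uses at most $M$ samples, and with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\widehat\rho-\rs\|_\F^2\le C\exp\Big(-\frac{cM}{rd}\Big)+C\,\frac{rd^2\log(d/\delta)}{ML}.
\end{equation}
If also $M\ge\big(rd+d^2/(L\lmin^2)\big)\log^2(d/\delta)$, the last term can be replaced by
\[
C\,\frac{rd^2+d\log(1/\delta)}{ML}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\epsilon\le1/2$. Error $\epsilon$ is attained with probability $1-\delta$ from the number of observables in \eqref{eq:M}. With $L=1$, it is attained from $O(rd^2\epsilon^{-2}\log(d/\delta))$ copies. If moreover $\epsilon\le\sqrt r\,\lmin/\log(d/\delta)$, then $O((rd^2+d\log(1/\delta))\epsilon^{-2})$ copies suffice.
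\end{corollary}
\begin{proof}
The first two claims follow from \eqref{eq:main}. For the third, $\epsilon^2\log^2(d/\delta)\le r\lmin^2\le d$, so $M\ge2rd^2/\epsilon^2$ implies the additional hypothesis of Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Implementation}
All matrices that are stored have rank $O(r)$ and are kept in factored form. The matrices $H_i$ and $G$ are never formed. A Pauli observable has one nonzero entry per row. So computing a residual, and adding a multiple of $AY$ to an accumulator for a stored $d\times O(r)$ matrix $Y$, takes $O(rd)$ operations. Here $Y=P^\perp Q_{i-1}$ in the search, and $Y$ is an orthonormal basis of $\range P$ in the gradient step.

The remaining linear algebra costs $O(r^2d)$ for each stretch of at least $d$ samples. We spread it over the next $r$ samples, which are ignored. Each stage uses at most $M/4$ samples, so the total including the ignored ones is at most $M$. A batch of any size $B$ is processed one sample at a time, in $O(Brd)$ operations.

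The counters $u_k$ are powers of two, and neighbors differ by a factor of at most two. They therefore fit in $O(\Lambda+\log K)$ bits, and a stay changes $O(1+\log w)$ of them. If the first term of \eqref{eq:M} dominates, then $\Lambda\le K=O(\log\frac d{\epsilon\delta})$. Otherwise $d/L\ge\epsilon^2$, which gives $\Lambda=O(\log\frac1\epsilon)$. This proves the first item of Theorem~\ref{thm:informal}.

\section{Optimality and discussion}
The following bound adapts the stabilizer-state argument of Gross~\cite{Gross} to rank $r$.

\begin{theorem}\label{thm:lower}
Let $\epsilon<1/\sqrt{2r}$ and $\delta<1/4$. Suppose an estimator receives $M$ independent uniform Pauli observables and their exact expectation values. If, for every $\rs\in\Dr$, it has Frobenius error at most $\epsilon$ with probability at least $1-\delta$, then
\[
M\ge\frac{rd}4\max\Big\{\log_2\frac dr,\ \log\frac1{2\delta}\Big\}.
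\]
\end{theorem}

Finite-shot data can be simulated from exact data, so this holds for every $L$. For $d^{-O(1)}\le\epsilon<1/\sqrt{2r}$, the first term of \eqref{eq:M} is therefore optimal whenever $r\le d^{0.99}$ or $\delta\le1/d$. As for copies, $\|\widehat\rho-\rs\|_*\le\sqrt{2r}\|\widehat\rho-\rs\|_\F$. In its range of validity, the last part of Corollary~\ref{cor} thus gives trace-norm error $\epsilon_*$ from $O(r^2d^2/\epsilon_*^2)$ copies at constant $\delta$. This is the order of the worst-case lower bound for nonadaptive two-outcome measurements~\cite{LN}.

Our algorithm is not the plain SGD iteration of~\cite{Source}, since it carries $O(rd)$ auxiliary numbers besides the estimate. The constants in our proofs are very large, and we make no claim about performance on small systems. We assume an exact upper bound on the rank. Finally, we do not prove that the term $rd\log(1/\epsilon)$ is necessary for superpolynomially small $\epsilon$, or that the logarithm in \eqref{eq:main} is necessary when eigenvalues lie near the noise level.

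\section{Proofs}\label{sec:proofs}
We first prove Lemmas~\ref{lem:hardy} and~\ref{lem:loss}. Section~\ref{sec:key} analyzes the power method with random phases. The four theorems are then proved in order.

\subsection{Proofs of Lemmas~\ref{lem:hardy} and~\ref{lem:loss}}
\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
Let $v_j$ be the eigenvectors of $\rs$ and $s_j=\|P^\perp v_j\|^2$. Then $\Tr N_P=\sum\lambda_js_j$ and
\[
\sum_j\lambda_j^2s_j=\|P^\perp\rs\|_\F^2=\|P^\perp\Delta\|_\F^2\le f(\rho).
\]
This proves (i). Part (ii) follows from Cauchy--Schwarz and from $\lambda_j\le\lambda_j^2/\lmin$.

For (iii), let $\chi$ be the nonincreasing step function on $(0,\infty)$ that equals $1/\lambda_j$ on an interval of length $\lambda_j^2$, for each $j$, and then vanishes. We have $\int\chi^2\le r$. The maximum defining $\Phi$ is attained by using the smallest eigenvalues first, so $\Phi(x)=\int_0^x\chi$. In particular $\Phi(x)/x$ is nonincreasing. Splitting $(0,\infty)$ into the intervals $(a_{\ell+1}^2,a_\ell^2]$ and applying Hardy's inequality, we get
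\[
\frac{15}{16}\sum_\ell\frac{\Phi(a_\ell^2)^2}{a_\ell^2}\le\int_0^\infty\Big(\frac1x\int_0^x\chi\Big)^2dx\le4\int_0^\infty\chi^2\le4r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
If $a(\rho)=0$, all residuals vanish. Otherwise write $g=h+z$ with $h=\Tr(A\Delta)$, and let $f=f(\rho)$. Since $h^2\le\|\Delta\|_*^2\le2rf$ and $d\,\E h^2=f$, we have $\E(dh^2)^p\le(2rdf)^{p-1}f$. The sub-Gaussian bound on $z$ gives $\E(dz^2)^p\le2\,p!(2d/L)^p\le2\,p!(4\nu)^p$. Hence $Z=dg^2/a(\rho)^2$ has mean one, and for $p\ge2$,
\[
\E Z^p\le2^{2p-1}\big[(2rd)^{p-1}+2\,p!\,4^p\big]\le p!(Crd)^{p-1}.
\]
Now apply (T2).
\end{proof}

\subsection{Key lemmas}\label{sec:key}
Let $\omega(s)=1/(\pi s^2(1+s^2))$. For $\alpha\ge0$, the standard integrals $\int_0^\infty s^{-2}\log(1+\alpha^2s^2)\,ds=\pi\alpha$ and $\int_0^\infty(1+s^2)^{-1}\log(1+\alpha^2s^2)\,ds=\pi\log(1+\alpha)$ give
\begin{equation}\label{eq:integral}
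\int_0^\infty\log(1+\alpha^2s^2)\,\omega(s)\,ds=\alpha-\log(1+\alpha).
\end{equation}

\begin{lemma}\label{lem:poly}
If $\varphi$ is a complex polynomial of degree at most $k$ with $\varphi(0)=1$, then
\[
\max_{|z|=1}\log|\varphi(z)|\ge\operatorname{Re}\varphi'(0)-\int_0^\infty\log|\varphi(\ii s)\varphi(-\ii s)|\,\omega(s)\,ds-k\log2 .
\]
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:integral} are analytic on $\operatorname{Re}\alpha>0$, so the identity holds there. Its real part gives
\[
\operatorname{Re}\alpha-\int_0^\infty\log|1+\alpha^2s^2|\,\omega(s)\,ds\le\log(1+|\alpha|).
\]
This inequality extends to $\operatorname{Re}\alpha=0$ by monotone convergence, and to $\operatorname{Re}\alpha<0$ by applying it to $-\alpha$.

Write $\varphi(z)=\prod_{l=1}^k(1+\alpha_lz)$. Then $\varphi'(0)=\sum\alpha_l$ and $\varphi(\ii s)\varphi(-\ii s)=\prod(1+\alpha_l^2s^2)$. By Jensen's formula, the mean of $\log|\varphi|$ on the unit circle is $\sum\log\max\{1,|\alpha_l|\}\ge\sum\log(1+|\alpha_l|)-k\log2$. Summing the displayed inequality over the $\alpha_l$ finishes the proof.
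\end{proof}

\begin{lemma}\label{lem:anti}
Let $F(z_1,\dots,z_K)$ be a polynomial of degree at most $j\ge1$ in each variable, and let $|z_0|=1$. If $\zeta_1,\dots,\zeta_K$ are independent and uniform on the unit circle, then
\[
\Prob\big(|F(\zeta_1,\dots,\zeta_K)|<e^{-4jK}|F(z_0,\dots,z_0)|\big)\le e^{-K}.
\]
\end{lemma}
\begin{proof}
Assume $F(z_0,\dots,z_0)\ne0$. Let $\zeta$ be uniform on the circle and $x\in\mathbb C\setminus\{0\}$. The angle $\vartheta$ between $\zeta$ and $x$ is uniform on $[0,\pi]$, and
\[
|\zeta-x|\ge(1+|x|)\sin(\vartheta/2)\ge|z_0-x|\,\vartheta/\pi .
\]
Thus $\E|(z_0-x)/(\zeta-x)|^{1/2}\le2$, which is also true for $x=0$. By factoring and H\"older's inequality, every nonzero univariate polynomial $q$ of degree at most $j$ satisfies $\E|q(z_0)/q(\zeta)|^{1/(2j)}\le2$. Replacing $z_0$ by $\zeta_i$ one coordinate at a time, we obtain
\[
\E\big|F(z_0,\dots,z_0)/F(\zeta_1,\dots,\zeta_K)\big|^{1/(2j)}\le2^K.
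\]
Markov's inequality bounds the probability in question by $2^Ke^{-2K}$.
\end{proof}

For a $d\times j$ matrix $Y$ put $\vol Y=\det(Y^\dagger Y)^{1/2}$. By Hadamard's inequality, $\vol Y$ is at most the product of the column norms. Also $\vol(YR)=|\det R|\vol Y$ for square $R$, and $|\det(V^\dagger Y)|\le\vol Y$ if $V$ has $j$ orthonormal columns.

\begin{lemma}\label{lem:power}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $N\succeq0$ have rank at most $r$, and let $K\ge\log d$. Let $H_i=N+E_i$, $1\le i\le K$, be independent random Hermitian matrices such that
\begin{equation}\label{eq:moment}
(\E\|E_ix\|^p)^{1/p}\le7p\qquad\text{for all unit vectors $x$ and integers $p\ge1$.}
\end{equation}
Generate $Q_0,\dots,Q_K$ from these matrices as in Algorithm~\ref{alg:search}. With probability at least $1-5r^2e^{-K}$,
\[
\frac1K\sum_{i=1}^K\|NQ_{i-1}\|_\F^2\ge c_0\|N\|_\F^2-\Tr N .
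\]
\end{lemma}
\begin{proof}
Let $\mu_1\ge\dots\ge\mu_r\ge0$ be the largest eigenvalues of $N$, with orthonormal eigenvectors $v_l$. Fix $j\le r$, and set
\begin{gather*}
V=[v_1,\dots,v_j],\qquad \gamma_j=\sum_{l\le j}\log(1+\mu_l),\\
F(z_1,\dots,z_K)=\det\big(V^\dagger(I+z_KH_K)\cdots(I+z_1H_1)V\big).
\end{gather*}
The polynomial $F$ has degree at most $j$ in each variable.

\emph{Step 1: $F$ is large at some point.}
Let $\varphi(z)=F(z,\dots,z)$. Then $\varphi(0)=1$ and
\begin{equation}\label{eq:deriv}
\varphi'(0)=\sum_i\Tr(V^\dagger H_iV)\ge K\sum_{l\le j}\mu_l-\sum_i\sum_{l\le j}\|E_iv_l\| .
\end{equation}
For real $s$, the range of $(I+\ii sH_{i-1})\cdots(I+\ii sH_1)V$ has dimension $j$. Choose, measurably in $s$ and $H_1,\dots,H_{i-1}$, an orthonormal basis $x_{i,1}(s),\dots,x_{i,j}(s)$ of it that diagonalizes the compression of $N^2$ in decreasing order. By interlacing, $\|Nx_{i,l}(s)\|\le\mu_l$. Put $\xi_{i,l}(s)=\|E_ix_{i,l}(s)\|$.

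Since $H_i$ is Hermitian, $\|(I+\ii sH_i)x\|^2=1+s^2\|H_ix\|^2$ for unit $x$. Applying Hadamard's inequality to each factor of the product gives
\[
\log|\varphi(\ii s)|\le\sum_i\sum_{l\le j}\tfrac12\log\big(1+s^2(\mu_l+\xi_{i,l}(s))^2\big).
\]
For $\mu,\xi\ge0$ we have $1+s^2(\mu+\xi)^2\le(1+s^2\mu^2+2s^2\mu\xi)(1+s^2\xi^2)$, and therefore
\[
\tfrac12\log(1+s^2(\mu+\xi)^2)\le\tfrac12\log(1+s^2\mu^2)+\frac{s^2\mu\xi}{1+s^2\mu^2}+\tfrac12\log(1+s^2\xi^2).
\]
Insert these bounds and \eqref{eq:deriv} into Lemma~\ref{lem:poly}. By \eqref{eq:integral}, the terms linear in $\mu_l$ cancel. Using $\omega(s)\le1/(\pi s^2)$ in the remaining terms, we get
\[
\max_{|z|=1}\log|\varphi(z)|\ge K\gamma_j-jK\log2-\sum_i\sum_{l\le j}Z_{i,l},
\]
where
\[
Z_{i,l}=\|E_iv_l\|+\int_{\mathbb R}\frac{\mu_l\,\xi_{i,l}(s)}{\pi(1+s^2\mu_l^2)}\,ds+\int_{\mathbb R}\frac{\log(1+s^2\xi_{i,l}(s)^2)}{2\pi s^2}\,ds .
\]
Condition on $H_1,\dots,H_{i-1}$, which fixes the vectors $x_{i,l}(s)$. By \eqref{eq:moment} and Minkowski's integral inequality, the first two terms each have $L^p$ norm at most $7p$. For the third, use $\log(1+y^2)\le\min\{y^2,2\sqrt{|y|}\}$, and note that $\xi_{i,l}(s)$ has $L^{2p}$ norm at most $h=14p$. The $L^p$ norm of the third term is then at most
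\[
\frac1\pi\Big(\int_0^{1/h}h^2\,ds+\int_{1/h}^\infty2\sqrt h\,s^{-3/2}\,ds\Big)=\frac{5h}\pi\le23p .
\]
So (T5) applies to the variables $\sum_{l\le j}Z_{i,l}$ with $\beta=37j$. Except with probability $e^{-K}$, we have $\max_{|z|=1}\log|\varphi(z)|\ge K\gamma_j-CjK$.

\emph{Step 2: random phases and a random start.}
The phases are independent of the $H_i$. By Lemma~\ref{lem:anti}, outside a further event of probability $e^{-K}$,
\[
\log|F(\zeta_1,\dots,\zeta_K)|\ge K\gamma_j-CjK.
\]
Let $\Gamma=(I+\zeta_KH_K)\cdots(I+\zeta_1H_1)$, and let $U$ be an orthonormal basis of the range of $\Gamma^\dagger V$. Let $Q_i^{(j)}$ consist of the first $j$ columns of $Q_i$, and $\Omega$ of the first $j$ columns of the initial Gaussian matrix. Then
\[
\vol(\Gamma Q_0^{(j)})\ge\frac{|\det(V^\dagger\Gamma\Omega)|}{\vol\Omega}=\vol(\Gamma^\dagger V)\frac{|\det(U^\dagger\Omega)|}{\vol\Omega}\ge|F(\zeta_1,\dots,\zeta_K)|\frac{|\det(U^\dagger\Omega)|}{\vol\Omega}.
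\]
Since $\Omega$ is independent of $\Gamma$, the matrix $U^\dagger\Omega$ is standard complex Gaussian. Its squared absolute determinant is a product of Gamma variables of shapes $1,\dots,j$. Each of these is below $e^{-K}$ with probability at most $e^{-K}$. By Markov's inequality, $(\vol\Omega)^2\le(\|\Omega\|_\F^2/j)^j\le(de^K)^j\le e^{2jK}$ except with probability $e^{-K}$. Altogether, with probability at least $1-(j+3)e^{-K}$,
\begin{equation}\label{eq:lowvol}
\log\vol(\Gamma Q_0^{(j)})\ge K\gamma_j-CjK .
\end{equation}

\emph{Step 3: growth forces overlap with $N$.}
Let $q_{i,l}$ be the $l$-th column of $Q_i$. Gram--Schmidt preserves the span of the first $j$ columns, so
\begin{align*}
\log\vol(\Gamma Q_0^{(j)})&=\sum_i\log\vol\big((I+\zeta_iH_i)Q_{i-1}^{(j)}\big)\\
&\le\sum_i\sum_{l\le j}\big[\log(1+\|Nq_{i-1,l}\|)+\|E_iq_{i-1,l}\|\big].
\end{align*}
The matrix $E_i$ is independent of $Q_0$ and of all earlier matrices and phases. By (T5), the terms $\|E_iq_{i-1,l}\|$ sum to at most $CjK$, except with probability $e^{-K}$. Put
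\[
X_l=1+\frac1K\sum_i\|Nq_{i-1,l}\|^2 .
\]
Compare with \eqref{eq:lowvol}, using $(1+y)^2\le2(1+y^2)$ and the concavity of the logarithm. For an absolute $c_0\in(0,1)$ we obtain
\[
\sum_{l\le j}\log(X_l/Y_l)\ge0,\qquad Y_l:=c_0(1+\mu_l)^2 .
\]
This holds for all $j\le r$ at once, except with probability $\sum_{j\le r}(j+4)e^{-K}\le5r^2e^{-K}$.

The $Y_l$ are positive and nonincreasing, so summation by parts gives
\[
\sum_{l\le j}(X_l-Y_l)\ge\sum_{l\le j}Y_l\log(X_l/Y_l)\ge0\qquad(0\le j\le r).
\]
Take $j$ to be the number of $l$ with $\mu_l\ge1$. Then $j\le\sum_{l\le j}\mu_l$ and $\sum_{l>j}\mu_l^2\le\sum_{l>j}\mu_l$. Hence
\[
\sum_{l\le r}(X_l-1)\ge c_0\sum_{l\le j}\mu_l^2-j\ge c_0\|N\|_\F^2-\Tr N .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}
\begin{proof}
We verify \eqref{eq:moment} for $N=N_P/\tau$. Let $\theta=dg/(b\tau)$. Then $b\,\E[\theta A]=\Delta/\tau$ and $b\,\E\theta^2=a(\rho)^2/\bar a^2\le1$. Since $|\theta-\clip\theta|\le\theta^2$, it follows that $\|\E H_i-N\|\le1$.

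For a unit vector $x$, apply (T1) to $(H_i-\E H_i)x$ with $R=2$ and $V=1$. Except with probability $2e^{-t}$,
\[
\|(H_i-N)x\|\le1+\sqrt{2t}+2t\le\tfrac32+3t .
\]
This norm is therefore stochastically dominated by $\frac32+3\log2+3\xi$, where $\xi$ is a standard exponential variable. Its $L^p$ norm is at most $7p$, as required. Lemma~\ref{lem:power} now gives, with the stated probability,
\begin{equation}\label{eq:avg}
\Tr(N_P^2\bar P)\ge c_0\|N_P\|_\F^2-\tau\Tr N_P,\qquad\bar P:=\frac1K\sum_{i=1}^KQ_{i-1}Q_{i-1}^\dagger .
\end{equation}

We pass from $\bar P$ to the sketch by the argument of~\cite{Liberty}. By construction $\operatorname{rank}S_i\le Dr$, and
\[
Q_{i-1}Q_{i-1}^\dagger-\sigma_iI\preceq S_i-S_{i-1}\preceq I,\qquad\Tr S_i\le\Tr S_{i-1}+r-Dr\sigma_i .
\]
Thus $\sum\sigma_i\le K/D$ and $\|S_K\|\le K$. If $P_S$ projects onto $\range S_K$, then $\bar P\preceq S_K/K+I/D\preceq P_S+I/D$. With \eqref{eq:avg} and $1/D\le c_0/2$, this yields
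\[
\|N_PP_S\|_\F^2\ge(c_0/2)\|N_P\|_\F^2-\tau\Tr N_P .
\]
Finally, $P'\succeq P$ and $P'\succeq P_S$. So $N_{P'}=(P')^\perp N_P(P')^\perp$, and
\[
\|N_{P'}\|_\F^2\le\|N_PP_S^\perp\|_\F^2=\|N_P\|_\F^2-\|N_PP_S\|_\F^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}
\begin{proof}
Write $f=f(\rho)$ and $\bar\tau=\bar a\sqrt{dK/m}$. Every projector in Algorithm~\ref{alg:improve} satisfies $P\rho=\rho$. Hence $\|N_P\|_\F^2\le f$ and, by Lemma~\ref{lem:hardy}(i), $\Tr N_P\le\Phi(f)$. We claim that, except with probability $5Jr^2e^{-K}$, the final projector satisfies
\begin{equation}\label{eq:normal}
\|N_P\|_\F^2\le2^{-19}f+C\bar\tau\,\Phi(f).
\end{equation}
If $b\ge d$, then $\tau\le\sqrt2\bar\tau$, and the claim follows from $J$ applications of Theorem~\ref{thm:search}. If $b<d$, then $m<dK$, so $\|N_P\|\le\bar a\le\bar\tau$ and $\|N_P\|_\F^2\le\bar\tau\Tr N_P$.

Condition on the final $P$. Write $P=QQ^\dagger$, where $Q$ has $q\le(1+JD)r$ orthonormal columns, and put $Z=G-\Delta$. Then
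\[
\rho+GP+PG-PGP-\rs=(Z-P^\perp ZP^\perp)-N_P .
\]
The two terms are orthogonal, and the first has squared norm at most $2\|ZQ\|_\F^2$. Therefore
\begin{equation}\label{eq:split}
f(\rho^+)\le4\|N_P\|_\F^2+16\|Z_1Q\|_\F^2+16\|Z_2Q\|_\F^2,
\end{equation}
where $Z_1=\frac dm\sum_k\Tr(A_k\Delta)A_k-\Delta$ and $Z_2=\frac dm\sum_kz_kA_k$.

We have $\|AQ\|_\F^2=q$ and $|\Tr(A\Delta)|\le\sqrt{2rf}$. By \eqref{eq:pauli}, (T1) applies to $Z_1Q$ with $V=qdf/m$ and $R=2d\sqrt{2rqf}/m$. Since $m\ge rdt$, except with probability $2e^{-t}$,
\[
16\|Z_1Q\|_\F^2\le C\frac{rdt}mf\le2^{-17}f ,
\]
where the last step holds for large $C_1$.

Regard $A_kQ$ as a vector $x_k\in\mathbb R^{2dq}$, and let $\Sigma$ be the Gram matrix of $x_1,\dots,x_m$. Then $\|Z_2Q\|_\F^2=(d/m)^2z^\top\Sigma z$, with $\Tr\Sigma=mq$ and $\|\Sigma\|=\|\sum x_kx_k^\top\|$. By \eqref{eq:pauli}, $\E|\Tr(Q^\dagger AY)|^2=\|Y\|_\F^2/d$ for every $d\times q$ matrix $Y$, so $\|\E x_kx_k^\top\|\le1/d$. By (T4),
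\[
\|\Sigma\|\le2m/d+q\big(t+\log(2d^2)\big)
\]
except with probability $e^{-t}$. Using $m\ge rdt$, this gives $t\|\Sigma\|\le Cm(r+t/d)$. Conditionally on the observables, (T3) applies with $\sigma^2=1/L$. Outside a further event of probability $e^{-t}$,
\[
\|Z_2Q\|_\F^2\le\frac{d^2}{m^2L}(2mq+3t\|\Sigma\|)\le C\frac{d(rd+t)}{mL}.
\]
Substituting these bounds and \eqref{eq:normal} into \eqref{eq:split} proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We have $K\asymp M/(rd)$. By taking the constant in the hypothesis on $M$ large, after $C_2$ and $c_1$ have been fixed, we may assume
\begin{equation}\label{eq:K}
K\ge\log d,\qquad5Jr^2e^{-K/2}\le10^{-4},\qquad e^{-K/4000}\le\delta/2,\qquad k_\star\ge0 .
\end{equation}

Take $C_2\ge2^{32}C_1^2$. In an epoch of weight $w$ at level $\ell$, let $t=m/(2C_1rd)=C_2w/(2C_1)$. Call the epoch \emph{bad} if either of the following occurs:
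\begin{itemize}
\item one of its estimates $\widehat a_m$ violates the bounds in Lemma~\ref{lem:loss};
\item \textsc{Improve} is called with $a(\rho)\le4a_\ell$, and \eqref{eq:step} fails.
\end{itemize}
Otherwise call it \emph{good}. By Lemma~\ref{lem:loss} and Theorem~\ref{thm:step}, for $C_2$ large enough,
\begin{equation}\label{eq:bad}
\Prob(\text{the epoch is bad}\mid\text{past})\le e^{-10w}+5Jr^2e^{-K}.
\end{equation}
Define
\[
u_\ell^\star=\frac Kr\cdot\frac{\Phi(a_{\ell-1}^2)^2}{a_{\ell-1}^2}.
\]
By Lemma~\ref{lem:hardy}(iii), $\sum_\ell u_\ell^\star\le5K$.

\begin{lemma}\label{lem:good}
Consider a good epoch of weight $w$ at level $\ell$. If it is a retreat, then $a(\rho)>a_\ell$. If it is an advance, then $a(\rho^+)\le a_{\ell+1}/2$. If it is a stay, then $w<u_\ell^\star$.
\end{lemma}
\begin{proof}
The first two claims follow from the tests and the accuracy of $\widehat a_m$. For the third, suppose that the epoch is not a retreat and that $w\ge u_\ell^\star$. Then $a(\rho)\le4a_\ell=a_{\ell-1}$. For $\ell=0$ this holds because $a\le a_0$ on $\Dr$. So \eqref{eq:step} holds with $\bar a=a_{\ell-1}$.

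Its first term is at most $2^{-12}a_\ell^2$. As $m=C_2rdw$, its second term is at most
\[
C_1a_{\ell-1}^2\sqrt{u_\ell^\star/(C_2w)}\le2^{-12}a_\ell^2.
\]
As $m=2C_1rdt$, its third term is at most $d/L$. Moreover $\nu\le d/L\le2^{-12}a_\ell^2$, because $\ell<\Lambda$. Adding these four bounds gives $a(\rho^+)\le a_\ell/32$. Hence $\widehat a_m(\rho^+)\le a_\ell/16$ and $\|\rho^+-\rho\|_\F\le a(\rho^+)+a(\rho)\le5a_\ell$, so the epoch is an advance.
\end{proof}

At the end of Stage I, let $W$ be the total weight of all epochs, $W_{\rm bad}$ the total weight of the bad epochs, and $U$ the sum of the counters.

\begin{lemma}\label{lem:account}
In every execution, $W+U\le198K+336W_{\rm bad}$.
\end{lemma}
\begin{proof}
The counters never decrease, and at all times $u_k\le2^{|k-\ell|}u_\ell$ for all $k,\ell$. Their initial sum is at most $\Lambda+2K\le3K$. A stay of weight $w$ replaces them by their maximum with a sequence of sum at most $6w$. By Lemma~\ref{lem:good}, the sequences coming from good stays at level $\ell$ all lie below $(2^{1-|k-\ell|}u_\ell^\star)_k$. Consequently
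\begin{equation}\label{eq:U}
U\le3K+6\sum_\ell u_\ell^\star+6W_{\rm bad}\le33K+6W_{\rm bad}.
\end{equation}
Split $W=W_{\rm stay}+W_{\rm adv}+W_{\rm ret}$ according to the type of epoch.

\emph{Stays.} A stay at level $\ell$ increases $u_\ell$ by its own weight. So $W_{\rm stay}\le U$.

\emph{Advances.} The last advances from the different levels have total weight at most $U$. Any other advance from level $\ell$ is followed by a retreat from level $\ell+1$ before the next advance from $\ell$. That retreat has at least half its weight. So $W_{\rm adv}\le U+2W_{\rm ret}$.

\emph{Retreats.} Let $\ell_h$ and $w_h$ be the level and weight of epoch $h$. Let epoch $i$ be a retreat from level $\ell$, and let $i'<i$ be the latest advance from $\ell-1$. Call $[i',i]$ an excursion at level $\ell$. The epochs in $(i',i]$ have level at least $\ell$, and excursions at the same level are disjoint. We claim that
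\begin{equation}\label{eq:charge}
\sum_{h\in[i',i]\text{ bad}}4^{\ell-\ell_h}\ge\frac1{10}.
\end{equation}
This is clear if $i$ or $i'$ is bad. Otherwise, by Lemma~\ref{lem:good}, $a(\rho)\le a_\ell/2$ just after the last good advance in $[i',i]$, while $a(\rho)>a_\ell$ at epoch $i$. In between, only bad advances change $\rho$. Such an advance $h$ moves $\rho$ by at most $5a_{\ell_h}=5\cdot4^{\ell-\ell_h}a_\ell$. Since $a$ is $1$-Lipschitz, \eqref{eq:charge} follows.

Let $u^-$ be the value of $u_\ell$ at epoch $i'$. For $h\in[i',i]$ we have $u^-\le2^{|\ell-\ell_h|}w_h$. By \eqref{eq:charge},
\[
w_i\le(w_i-u^-)+10\sum_{h\in[i',i]\text{ bad}}4^{\ell-\ell_h}2^{|\ell-\ell_h|}w_h .
\]
Now sum over all retreats. The difference $w_i-u^-$ is the growth of $u_\ell$ during the excursion, so these differences total at most $U$. An epoch $h$ lies in at most one excursion at each level $\ell\le\ell_h+1$, and in none at the other levels. Also
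\[
\sum_{\ell\le\ell_h+1}4^{\ell-\ell_h}2^{|\ell-\ell_h|}\le8+2=10.
\]
Hence $W_{\rm ret}\le U+100W_{\rm bad}$.

The three bounds give $W+U\le6U+300W_{\rm bad}$, and \eqref{eq:U} completes the proof.
\end{proof}

\begin{lemma}\label{lem:stage1}
With probability at least $1-\delta/2$, Stage I ends with $f(\rho)\le a_\Lambda^2$.
\end{lemma}
\begin{proof}
This is trivial if $\Lambda=0$. Otherwise let $\theta=1/2000$. Every epoch has $1\le w\le1000K$. By \eqref{eq:K} and \eqref{eq:bad},
\[
e^{\theta w}\,\Prob(\text{bad}\mid\text{past})\le e^{-9}+10^{-4}\le\theta .
\]
Using $e^x-1\le xe^x$, we obtain $\E[\exp(\theta w\mathbf 1_{\rm bad})\mid\text{past}]\le1+\theta^2w\le e^{\theta^2w}$. There are at most $1000K$ epochs, so successive conditioning gives $\E\exp(\theta W_{\rm bad}-\theta^2W)\le1$. Since $\theta W\le K/2$,
\[
\Prob(W_{\rm bad}\ge K)\le e^{-\theta K/2}\le\delta/2 .
\]
Suppose $W_{\rm bad}<K$. By Lemma~\ref{lem:account}, $W+U<1000K$, so the loop does not end for lack of budget. It therefore ends with an advance from level $\Lambda-1$. That epoch has weight at least $K$, the initial value of $u_{\Lambda-1}$, so it is good. Lemma~\ref{lem:good} gives $a(\rho)\le a_\Lambda/2$.
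\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stage I uses at most $1000K(J+3)\bar m\le M/4$ samples, and Stage II at most $\frac43(J+1)m_\star\le M/4$. Condition on the event of Lemma~\ref{lem:stage1}. By the definition of $\Lambda$, we have $d/L\le a_\Lambda^2$.

Lemma~\ref{lem:hardy}(ii) implies, for all $\tau,x\ge0$,
\begin{equation}\label{eq:young}
C_1\tau\Phi(x)\le2^{-8}x+Cr\tau^2\min\{1,\tau^2/\lmin^2\}.
\end{equation}
Indeed, if $C_1\tau\le2^{-8}\lmin$, use $\Phi(x)\le x/\lmin$. Otherwise the minimum is bounded below by a constant, and we use $\Phi(x)\le\sqrt{rx}$ and the arithmetic--geometric mean inequality.

Let $f_{k+1}$ and $f_k$ be the values of $f(\rho)$ before and after step $k$ of Stage II. Suppose $f_{k+1}\le a_\Lambda^2$, so that $a(\rho)\le2a_\Lambda$. For $c_1\le1/C_1$, Theorem~\ref{thm:step} applies to this step with $t=2^kK_0$. Combine it with \eqref{eq:young} for $\tau^2=4a_\Lambda^2\eta_k/r$. Except with probability $9Jd^2\exp(-2^kK_0)$, we get $f_k\le2^{-7}f_{k+1}+R_k$, where
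\[
R_k=Ca_\Lambda^2\eta_k\min\Big\{1,\frac{a_\Lambda^2\eta_k}{r\lmin^2}\Big\}+C_1\frac{4^kd(rd+2^kK_0)}{m_\star L}.
\]
Since $d/L\le a_\Lambda^2$, we have $R_k\le Ca_\Lambda^2\eta_k\le a_\Lambda^2/2$ for $c_1$ small enough. So $f_k\le a_\Lambda^2$, and the induction continues. By the choice of $K_0$, the failure probabilities sum to at most $\delta/2$.

We have $R_k\le64^kR_0$. The maximality of $k_\star$ gives $128^{-(k_\star+1)}\le(\eta_0/c_1)^2$. Unrolling the recursion,
\[
f_0\le Ca_\Lambda^2\eta_0^2+Ca_\Lambda^2\eta_0\min\Big\{1,\frac{a_\Lambda^2\eta_0}{r\lmin^2}\Big\}+C\frac{rd^2+d\log(1/\delta)}{ML},
\]
where $\eta_0\le c_1$ and $\eta_0\asymp rd\log(d/\delta)/M$.

If $a_\Lambda^2\ge2^{12}d/L$, then $\Lambda=K$ and $d/L<1$. So $a_\Lambda^2\le3\cdot16^{-K}$, and the first two terms are at most $Ce^{-cM/(rd)}$. If $a_\Lambda^2<2^{12}d/L$, they are at most
\[
C\,\frac{rd^2\log(d/\delta)}{ML}\min\Big\{1,\ \frac{\log(d/\delta)}M\Big(rd+\frac{d^2}{L\lmin^2}\Big)\Big\}.
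\]
The first entry of the minimum gives \eqref{eq:main}, and the second gives the refined bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $r'\ge r/2$ be the largest power of two not exceeding $\min\{r,d/2\}$, and write $d/r'=2^p$, so that $p\ge1$. Draw $s$ uniformly from $\{0,1\}^p$, and let $\rs=|s\rangle\langle s|\otimes I_{r'}/r'$. Distinct states of this form are at distance $\sqrt{2/r'}>2\epsilon$. A successful estimate therefore determines $s$.

The value $\Tr(A\rs)$ depends on $s$ only if $A$ is a nonempty product of $Z$ operators on the first $p$ qubits, and then the value is a sign. An observable has this form with probability $(2^p-1)/d^2\le1/(r'd)\le1/2$. Let $X$ be the number of such observables among the $M$. Given the observables, the data take at most $2^X$ values. So if $X<p$, the conditional failure probability is at least $1/2$.

If $M\le r'dp/2$, Markov's inequality gives $\Prob(X<p)\ge1/2$, which contradicts $\delta<1/4$. Thus $M>r'dp/2\ge\frac{rd}4\log_2\frac dr$. Also $\delta\ge\frac12\Prob(X=0)\ge\frac12e^{-2M/(r'd)}$, which gives $M\ge\frac{rd}4\log\frac1{2\delta}$.
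\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{GLFBE} D.~Gross, Y.-K. Liu, S.~T. Flammia, S.~Becker, and J.~Eisert, ``Quantum state tomography via compressed sensing,'' \emph{Phys. Rev. Lett.}, vol.~105, 150401, 2010.
\bibitem{FGLE} S.~T. Flammia, D.~Gross, Y.-K. Liu, and J.~Eisert, ``Quantum tomography via compressed sensing: error bounds, sample complexity and efficient estimators,'' \emph{New J. Phys.}, vol.~14, 095022, 2012.
\bibitem{Gross} D.~Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~1548--1566, 2011.
\bibitem{Liu} Y.-K. Liu, ``Universal low-rank matrix recovery from Pauli measurements,'' in \emph{NeurIPS}, 2011.
\bibitem{Kyr} A.~Kyrillidis, A.~Kalev, D.~Park, S.~Bhojanapalli, C.~Caramanis, and S.~Sanghavi, ``Provable compressed sensing quantum state tomography via non-convex methods,'' \emph{npj Quantum Inf.}, vol.~4, 36, 2018.
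\bibitem{Hsu} M.-C. Hsu, E.-J. Kuo, W.-H. Yu, J.-F. Cai, and M.-H. Hsieh, ``Quantum state tomography via nonconvex Riemannian gradient descent,'' \emph{Phys. Rev. Lett.}, vol.~132, 240804, 2024.
\bibitem{CHY} H.~Cai, L.~Huang, and J.~You, ``Quantized low-rank quantum state tomography: hyperbolic quantization and Riemannian least-squares recovery,'' arXiv:2608.27503, 2026.
\bibitem{YFT} A.~Youssry, C.~Ferrie, and M.~Tomamichel, ``Efficient online quantum state estimation using a matrix-exponentiated gradient method,'' \emph{New J. Phys.}, vol.~21, 033006, 2019.
\bibitem{Source} J.-F. Cai, Y.~Jiao, Y.~Li, X.~Lu, J.~Z. Yang, and J.~You, ``Online quantum state tomography via stochastic gradient descent,'' arXiv:2507.07601, 2025.
\bibitem{MPO} J.-F. Cai, J.~Li, X.~Zhang, and Y.~Zhang, ``Online Riemannian gradient descent for quantum state tomography with matrix product operators,'' arXiv:2605.04533, 2026.
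\bibitem{JKN} C.~Jin, S.~M. Kakade, and P.~Netrapalli, ``Provable efficient online matrix completion via non-convex stochastic gradient descent,'' in \emph{NeurIPS}, 2016.
\bibitem{ZCZ} G.~Zhang, H.-M. Chiu, and R.~Y. Zhang, ``Accelerating SGD for highly ill-conditioned huge-scale online matrix completion,'' arXiv:2208.11246, 2022.
\bibitem{SZ} D.~St\"oger and Y.~Zhu, ``Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity,'' arXiv:2408.13276, 2024.
\bibitem{XSCM} X.~Xu, Y.~Shen, Y.~Chi, and C.~Ma, ``The power of preconditioning in overparameterized low-rank matrix sensing,'' arXiv:2302.01186, 2023.
\bibitem{HW} M.~Hardt and M.~Wootters, ``Fast matrix completion without the condition number,'' in \emph{COLT}, 2014.
\bibitem{HP} M.~Hardt and E.~Price, ``The noisy power method: a meta algorithm with applications,'' in \emph{NeurIPS}, 2014.
\bibitem{SBT} D.~Sutter, M.~Berta, and M.~Tomamichel, ``Multivariate trace inequalities,'' \emph{Commun. Math. Phys.}, vol.~352, pp.~37--58, 2017.
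\bibitem{Minsker} S.~Minsker, ``Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries,'' \emph{Ann. Statist.}, vol.~46, pp.~2871--2903, 2018.
\bibitem{Liberty} E.~Liberty, ``Simple and deterministic matrix sketching,'' in \emph{KDD}, 2013.
\bibitem{AL} Z.~Allen-Zhu and Y.~Li, ``First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate,'' in \emph{FOCS}, 2017.
\bibitem{GKTY} A.~Gu, S.~Kumar, K.~Tian, and C.~Yang, ``Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy,'' arXiv:2609.26508, 2026.
\bibitem{RandOja} ``Nearly optimal online PCA with linear memory,'' arXiv:2612.21107, 2026.
\bibitem{KBCK} A.~Kyrillidis, S.~Becker, V.~Cevher, and C.~Koch, ``Sparse projections onto the simplex,'' in \emph{ICML}, 2013.
\bibitem{Pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, pp.~1679--1706, 1994.
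\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol.~17, no.~52, 2012.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.
\bibitem{LN} A.~Lowe and A.~Nayak, ``Lower bounds for learning quantum states with single-copy measurements,'' \emph{ACM Trans. Comput. Theory}, vol.~17, no.~1, 2025.
\end{thebibliography}
}
\end{document}
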